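\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[a4paper]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gid}{\xrightarrow{\,d\,}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Energy Distance for Time Series with Infinite Mean:\\ Exact Conditions and New Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit theory is developed for the energy distance statistic of a stationary time series whose mean may be infinite.
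For arbitrary bounds on the tail and on the strong mixing rate, we determine exactly when each of the two limit laws of Davis, Fernandes and Fokianos (2023) is guaranteed.
The two laws require very different conditions.
In particular, asymptotic normality for unequal distributions needs only summable mixing coefficients when the mean is finite, and under geometric mixing it persists for every tail index above $2/3$.
Below the critical tail indices, which are $1$ for equal and $2/3$ for unequal distributions, new rates and limit laws are derived in terms of the point process of extremes.
Finally, hierarchical clustering by energy distance is shown to have critical tail index $1/2$.
\end{abstract}

\noindent\textbf{Keywords:} Clustering; energy distance; infinite mean; point process; regular variation; strong mixing

\noindent\textbf{Mathematics Subject Classification:} Primary 62M10, 60F05; Secondary 60G70, 62H30.

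\section{Introduction}

Many procedures for grouping time series begin by measuring how far apart their distributions are.
The energy distance \citep{SR2013} is attractive for this purpose, since it identifies distributions in any dimension and its sample version involves only Euclidean distances between observations.
Those distances are unbounded, however, and a few extreme observations may dominate them.
Our aim is to find out how heavy the tails and how strong the serial dependence can be before the usual limit theory fails, and to describe what replaces it.

To be concrete, let $\{(Y_t,Z_t)\}$ be stationary with $Y_t,Z_t\in\R^p$ and strong mixing coefficients $\alpha_k$.
Write $d_E$ for the energy distance between $Y_0$ and $Z_0$, and $\hat d_E$ for its estimate from $n$ observations.
\citet[Theorem 3.2]{DFF2023} show that $n\hat d_E$ converges to a Gaussian quadratic form if the two distributions agree, and that $\sqrt n(\hat d_E-d_E)$ is asymptotically normal otherwise.
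They assume $\sum_k\alpha_k^{1/r}<\infty$ for some $r>1$, a moment of order $q>r/(r-1)$, and a moment of the same order for the product of all $2p$ coordinates.

The statistic is the squared norm of a sample mean in a Hilbert space \citep{SSGF2013}, and the usual route to such results is a central limit theorem in that space.
\citet{DSW2015} follow it for von Mises statistics, and recent work on kernel methods for time series does the same \citep{GS2026,DFG2026}.
For the Euclidean distance kernel these papers require a moment of order greater than one.
The sharp theorem of \citet{MPU1997} weakens this to a quantile condition of the type introduced by \citet{DMR1994}.
This route cannot go past the first moment, which is the second moment of the embedded observation.
More is known for independent data.
There, asymptotic normality under a moment of order $2/3$ can be deduced from the theory of $U$-statistics \citep[see][]{GZ1992}.
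Poisson limits have been obtained for weighted norms of the univariate empirical process \citep{CH1988} and for heavy-tailed $U$-statistics \citep{DDMS2002}.

This paper makes three contributions.
First, we prove asymptotic normality under a new tail and mixing condition, which allows the Hilbert space central limit theorem to fail.
If $\alpha_k\asymp k^{-a}$ with $a>1$, the required tail index drops from $a/(a-1)$ to $2a/(3a-1)$, a number that is always below one.
Second, we show that neither this condition nor its counterpart for equal distributions can be weakened, for any tail and any mixing rate.
Optimality results of this kind for partial sums are due to \citet{DMR1994} and \citet{Bradley1997}.
Third, we obtain the limit laws of regularly varying series below the critical indices, using the point process method of \citet{DH1995}.
Extremes may occur in clusters, and for tail indices between $1/2$ and $2/3$ the linear and quadratic parts of the statistic enter at the same order.

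Section 2 describes the energy distance in the absence of a mean, and Section 3 contains the limit theorems.
Their consequences for clustering are drawn in Section 4.
All proofs are collected in the Appendix.

\section{Energy Distance between Distributions without a Mean}

We write $|\cdot|$ for the Euclidean norm and $\varphi_Y$ for the characteristic function of $Y$.
The energy distance between random vectors $Y,Z$ in $\R^p$ is
\[
d_E=d_E(Y,Z)=\int_{\R^p}|\varphi_Y(s)-\varphi_Z(s)|^2\,d\mu(s),\qquad
d\mu(s)=\frac{\Gamma((p+1)/2)}{\pi^{(p+1)/2}}\,\frac{ds}{|s|^{p+1}}.
\]
Regard $\HH=L^2(\mu;\mathbb C)$ as a real Hilbert space, with inner product $\ip{f}{h}=\mathrm{Re}\int f\bar h\,d\mu$ and norm $\|\cdot\|$.
For $x=(y,z)$ and $x'=(y',z')$ in $\R^{2p}$, let $\xi(x)$ be the function $s\mapsto e^{is^Ty}-e^{is^Tz}$, and put
\[
\psi(x,x')=|y-z'|+|z-y'|-|y-y'|-|z-z'|.
\]
Set $X=(Y,Z)$ and $W=|Y-Z|$, and let $\dot X$ be an independent copy of $X$.

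\begin{lemma}\label{lem:embed}
The map $\xi:\R^{2p}\to\HH$ is continuous, and
\begin{equation}\label{eq:kernel}
\ip{\xi(x)}{\xi(x')}=\psi(x,x'),\qquad \|\xi(x)\|^2=2|y-z|,\qquad
|\psi(x,x')|\le 2\big(|y-z|\wedge|y'-z'|\big).
\end{equation}
If $\E W^{1/2}<\infty$, then $d_E=\|\E\xi(X)\|^2=\E\psi(X,\dot X)<\infty$, and $g(x):=\E\psi(x,X)$ satisfies
\begin{equation}\label{eq:g}
|g(x)|\le 2\,\E\big[|y-z|\wedge W\big].
\end{equation}
\end{lemma}

That half a moment suffices for the embedding was noted by \citet{SSGF2013}, and \citet{Janson2019} uses a similar bound by a minimum for distance covariance.
The minimum in \eqref{eq:kernel} can be far smaller than the geometric mean supplied by the Cauchy--Schwarz inequality.
For instance, $g$ is bounded as soon as $\E W<\infty$.

\section{Empirical Energy Distance Statistic for Heavy-Tailed Time Series}

Let $X_t=(Y_t,Z_t)$, $t\in\Z$, be strictly stationary with the marginal law of $X$, and let $W_t=|Y_t-Z_t|$.
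The energy distance statistic is
\begin{equation}\label{eq:stat}
\hat d_E=\frac1{n^2}\sum_{s,t=1}^n\psi(X_s,X_t)=\Big\|\frac1n\sum_{t=1}^n\xi(X_t)\Big\|^2.
\end{equation}
For $k\ge1$ let $\alpha_k$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge k)$.
We put $\alpha_0=1$ and assume throughout this section that $\alpha_k\to0$.

\subsection{Exact Conditions for the Classical Limits}

The quantile function of a nonnegative variable $V$ is $Q_V(u)=\inf\{r\ge0:\PP(V>r)\le u\}$.
With $Q=Q_W$, define for $0<u<1$
\[
R(u)=\#\{k\ge0:\alpha_k>u\},\qquad M(u)=\int_0^1Q(u\vee v)\,dv=\E[W\wedge Q(u)].
\]
The two conditions of interest are
\begin{align}
\int_0^1R(u)\,Q(u)\,du&<\infty,\label{eq:C0}\\
\int_0^1R(u)\,M(u)^2\,du&<\infty.\label{eq:C1}
\end{align}
Neither involves the dimension, and both restrict only the tail of the difference $Y-Z$.

\begin{theorem}\label{thm:clt}
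\begin{enumerate}
\item If $Y$ and $Z$ have the same law and \eqref{eq:C0} holds, then $n\hat d_E\gid\|G\|^2$.
Here $G$ is centered Gaussian in $\HH$, with
$\E\ip{G}{f}^2=\sum_{k\in\Z}\Cov(\ip{\xi(X_0)}{f},\ip{\xi(X_k)}{f})$ for $f\in\HH$.
\item If \eqref{eq:C1} holds, then $\E W^{1/2}<\infty$ and
\[
\sqrt n\,(\hat d_E-d_E)\gid\mathcal N(0,\sigma^2),\qquad
\sigma^2=4\sum_{k\in\Z}\Cov\big(g(X_0),g(X_k)\big),
\]
where the series converges absolutely.
In particular, this holds if $\E W<\infty$ and $\sum_k\alpha_k<\infty$.
\end{enumerate}
\end{theorem}

Part (i) is a direct application of \citet{MPU1997}; part (ii) is new.
Together they contain Theorem 3.2 of \citet{DFF2023}.
Indeed, its hypotheses give $R(u)=O(u^{-1/r})$ and $Q(u)=O(u^{-1/q})$ with $1/r+1/q<1$, so both integrals are finite.
The limit in (ii) is then the law of $2\ip{\varphi_Y-\varphi_Z}{G}$, which is the form given there.
The next theorem is the converse, and it needs no regularity of the tail or of the mixing rate.

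\begin{theorem}\label{thm:sharp}
Let $1=\alpha_0\ge\alpha_1\ge\cdots$ be any sequence tending to zero, and let $Q\not\equiv0$ be any quantile function.
Define $R$ and $M$ from them as above, and fix $p\ge1$.
Consider the stationary series whose mixing coefficients are at most $\alpha_k$ and for which $Q_{|Y|+|Z|}\le Q$.
\begin{enumerate}
\item If \eqref{eq:C0} fails, there is such a series for which $Y$ and $Z$ have the same law and $n\hat d_E$ is not tight.
\item If \eqref{eq:C1} fails, there is such a series for which $Y$ and $Z$ have different laws and $\sqrt n(\hat d_E-c_n)$ is not tight for any choice of constants $c_n$.
\end{enumerate}
\end{theorem}

Thus each limit law holds throughout a class defined by a tail bound and a mixing bound if and only if the corresponding integral is finite.
A particular series in the class may of course behave better.

\paragraph{Example 1.}
Let $\PP(W>r)\asymp r^{-\kappa}$ and $\alpha_k\asymp k^{-a}$ with $a>1$.
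Near zero, $R(u)\asymp u^{-1/a}$ and $Q(u)\asymp u^{-1/\kappa}$.
The order of $M(u)$ is $1$, $\log(1/u)$ or $u^{1-1/\kappa}$ according as $\kappa>1$, $\kappa=1$ or $\kappa<1$.
Hence
\[
\eqref{eq:C0}\iff\kappa>\frac a{a-1},\qquad\qquad \eqref{eq:C1}\iff\kappa>\frac{2a}{3a-1}.
\]
For $a=1.1$ the Hilbert space central limit theorem gives asymptotic normality when $\kappa>11$, whereas Theorem \ref{thm:clt} gives it when $\kappa>22/23$.
Cauchy tails are admissible for every $a>1$.
Under geometric mixing, \eqref{eq:C0} holds for all $\kappa>1$ and \eqref{eq:C1} for all $\kappa>2/3$.

\subsection{Limit Laws below the Critical Indices}

Put $\bar F(r)=\PP(|X|>r)$, and write $mf=\int f\,dm$ for a measure $m$.
Vague convergence on $\R^{2p}\setminus\{0\}$ refers to bounded continuous test functions that vanish near the origin.
We make the following assumptions.
\begin{itemize}
\item[(A1)] $\bar F$ is regularly varying with index $-\kappa$, where $0<\kappa<1$.
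With $a_n$ chosen so that $n\bar F(a_n)\to1$, the measures $\nu_n=n\PP(X/a_n\in\cdot)$ converge vaguely to a measure $\nu$.
\item[(A2)] $N_n=\sum_{t=1}^n\delta_{X_t/a_n}$ converges in distribution, in the vague topology, to a point process $N$.
\item[(A3)] There is a constant $c$ such that, for all $r\ge0$,
\[
\sum_{k\ge1}\min\big\{\alpha_k,\ \PP(|X_0|>r,|X_k|>r)+\bar F(r)^2\big\}\le c\bar F(r).
\]
\end{itemize}
The first two are standard in extreme value theory, and Remark 1 explains how to check the last two.
To describe the limits, split $\xi=\xi_\eps+\xi^\eps$, where
\[
\xi_\eps(y,z)=\xi\big(y\one_{\{|y|\le\eps\}},z\one_{\{|z|\le\eps\}}\big),\qquad
\xi^\eps(y,z)=\xi\big(y\one_{\{|y|>\eps\}},z\one_{\{|z|>\eps\}}\big).
\]
By \eqref{eq:kernel}, $\|N\xi^\eps\|^2$ is a finite double sum of $\psi$ over the truncated points of $N$.

\begin{theorem}\label{thm:heavy}
Assume (A1)--(A3). The limits in $\eps$ below exist in probability.
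\begin{enumerate}
\item If $Y$ and $Z$ have the same law, or if $\kappa<1/2$, then
\[
\frac{n^2}{a_n}\,\hat d_E\gid\Lambda:=\lim_{\eps\downarrow0}\|N\xi^\eps\|^2.
\]
\item If $1/2<\kappa<2/3$, then
\[
\frac{n^2}{a_n}\,(\hat d_E-d_E)\gid\Lambda:=\lim_{\eps\downarrow0}\big(\|N\xi^\eps\|^2-\|\nu\xi^\eps\|^2\big).
\]
For $\kappa=1/2$ the same holds with $\|\E\xi_{a_n}(X)\|^2$ in place of $d_E$ and $\nu(\xi_1-\xi_\eps)$ in place of $\nu\xi^\eps$.
\item Suppose that $N=\sum_{i,j}\delta_{P_i\Theta_{ij}}$ is a Poisson cluster process: $\{P_i\}$ is a Poisson process with mean $\vartheta r^{-\kappa}$ on $(r,\infty)$ for some $\vartheta>0$, and the $(\Theta_{ij})_j$ are i.i.d.\ copies of a sequence $(\Theta_j)$, independent of $\{P_i\}$.
Suppose also that $\sum_j|\Theta_j|^{\min(1/2,1-\kappa)}<\infty$ a.s.\ and $\PP(\sum_j\xi(\Theta_j)\ne0)>0$.
Then, in both (i) and (ii),
\[
\liminf_{r\to\infty}r^\kappa\,\PP(\Lambda>r)>0.
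\]
\end{enumerate}
\end{theorem}

Under the conditions of (iii), the normalization is therefore exact, and $\Lambda$ is neither normal nor a Gaussian quadratic form.
For i.i.d.\ pairs those conditions say only that $\nu$ is not concentrated on $\{y=z\}$.
Some condition is needed, because the sum in \eqref{eq:stat} telescopes when $Z_t=Y_{t+1}$.

\paragraph{Remark 1.}
Suppose that all finite dimensional distributions are regularly varying with index $\kappa$, and that for some $\lambda<1$ and $\beta>0$,
\begin{equation}\label{eq:geo}
\alpha_k\le c\lambda^k,\qquad \PP\big(|X_k|>r\ \big|\ |X_0|>r\big)\le c(\lambda^k+r^{-\beta}),\qquad k,r\ge1.
\end{equation}
Then (A3) follows by splitting the sum at a large multiple of $\log r$.
The mixing and anticlustering conditions of \citet[Theorem 4.5]{BS2009} hold with blocks of length $\lceil\log^2n\rceil$, and that theorem gives (A2) with a Poisson cluster limit.
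The second bound in \eqref{eq:geo} holds, for example, for causal linear processes with geometrically decaying coefficients and a noise tail comparable to $\bar F$.
Indeed, the part of $X_k$ driven by noise up to time $0$ exceeds $r/2$ in norm with probability at most $c\lambda^k\bar F(r)$, and the rest is independent of $X_0$.

\medskip
For series as in Remark 1 the results are summarized below.
\begin{center}
\begin{tabular}{c|c|c}
Tail index & Equal laws & Unequal laws\\ \hline
$\kappa>1$ & $n\hat d_E\gid\|G\|^2$ & $\sqrt n(\hat d_E-d_E)\gid\mathcal N(0,\sigma^2)$\\
$2/3<\kappa<1$ & $n^2\hat d_E/a_n\gid\Lambda$ & $\sqrt n(\hat d_E-d_E)\gid\mathcal N(0,\sigma^2)$\\
$1/2<\kappa<2/3$ & $n^2\hat d_E/a_n\gid\Lambda$ & $n^2(\hat d_E-d_E)/a_n\gid\Lambda$\\
$0<\kappa<1/2$ & $n^2\hat d_E/a_n\gid\Lambda$ & $n^2\hat d_E/a_n\gid\Lambda$
\end{tabular}
\end{center}
The theorems cover the boundary indices as well, with two exceptions.
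We do not identify the limit for equal laws with $\kappa=1$ when \eqref{eq:C0} fails, or for unequal laws with $\kappa=2/3$ when \eqref{eq:C1} fails.

\paragraph{Example 2.}
Let $\{Y_t\}$ and $\{Z_t\}$ be independent sequences of positive i.i.d.\ variables, both with tail asymptotic to $r^{-\kappa}$, where $\kappa<1$.
In dimension one, $\hat d_E$ is twice the squared $L^2$ distance between the empirical distribution functions.
If the laws agree, or if $\kappa<1/2$, Theorem \ref{thm:heavy}(i) becomes
\begin{equation}\label{eq:pareto}
n^{2-1/\kappa}\,\hat d_E\gid 2\int_0^\infty\big(\Pi_1(r^{-\kappa})-\Pi_2(r^{-\kappa})\big)^2dr,
\end{equation}
where $\Pi_1,\Pi_2$ are independent unit rate Poisson counting processes.

\section{Multivariate Time Series Clustering}

Consider a $d$-dimensional series $(X_{t1},\ldots,X_{td})$ and a fixed lag $h\ge0$.
The algorithm of \citet{DFF2023} computes the statistic $D_{jk}=\hat d_E$ between the blocks $(X_{t,j},\ldots,X_{t+h,j})$ and $(X_{t,k},\ldots,X_{t+h,k})$, and applies Ward's linkage to $(D_{jk})$.
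The target is the partition of the components, into $K_0$ classes say, according to the law of their blocks.

\begin{corollary}\label{cor:cluster}
\begin{enumerate}
\item If the series is stationary and ergodic with $\E|X_{0j}|^{1/2}<\infty$ for all $j$, then almost surely the dendrogram cut at $K_0$ clusters equals the target for all large $n$.
\item Let $d=3$ and $h=0$, and let the components be independent sequences of positive i.i.d.\ variables with $\PP(X_{0j}>r)\sim r^{-\kappa}$, where $\kappa<1/2$.
Then each pair is merged first with probability tending to $1/3$, even if exactly two of the three laws agree.
\end{enumerate}
\end{corollary}

Part (i) uses the ergodic theorem for the embedded observations, as \citet{DFG2026} do for kernel independence statistics.
Part (ii) shows that the exponent $1/2$ cannot be lowered: below it, the algorithm may do no better than a random guess.

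\appendix
\section{Appendices}

Below, $c$ stands for a finite positive constant that does not depend on $n$ or $\eps$ and need not be the same at each occurrence.

\subsection{Proof of Lemma \ref{lem:embed}}

Expand the inner product into four cosines and use the identity $\int(1-\cos s^Tv)\,d\mu(s)=|v|$ \citep{SR2013}.
This gives the two equalities in \eqref{eq:kernel}.
Continuity follows from $\xi(y,z)-\xi(y',z')=\xi(y,y')-\xi(z,z')$.
Each of $|y-z'|-|z-z'|$ and $|z-y'|-|y-y'|$ is at most $|y-z|$ in absolute value, which together with the symmetry of $\psi$ proves the inequality.
If $\E W^{1/2}<\infty$, then $\xi(X)$ is Bochner integrable with mean $\varphi_Y-\varphi_Z$.
The remaining claims follow by taking expectations in \eqref{eq:kernel}. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

We use two results of \citet{MPU1997}.
Let $\zeta_t=f(X_t)$ be square integrable with values in a separable Hilbert space.
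First, with an absolute constant $c$,
\begin{equation}\label{eq:cov}
\big|\E\ip{\zeta_0}{\zeta_k}-\|\E\zeta_0\|^2\big|\le c\int_0^{\alpha_k}Q_{\|\zeta_0\|}(u)^2\,du,\qquad k\ge0.
\end{equation}
Second, if $\int_0^1R\,Q_{\|\zeta_0\|}^2<\infty$, then $n^{-1/2}\sum_{t=1}^n(\zeta_t-\E\zeta_0)$ converges in distribution to a centered Gaussian element.
Its variance in each direction is the absolutely convergent sum of the autocovariances in that direction.

\paragraph{Proof of Theorem \ref{thm:clt}(i).}
We have $Q_{\|\xi(X)\|}^2=2Q$ and $\E\xi(X)=0$.
Apply the second result to $\xi(X_t)$ and use \eqref{eq:stat}. \qed

\paragraph{Proof of Theorem \ref{thm:clt}(ii).}
We may assume $\PP(W>0)>0$.
Then $M$ is bounded away from zero near the origin, so $\int_0^1R<\infty$.
Put
\[
\bar R(u)=\frac1u\int_0^uR,\qquad \eta(u)=\Big(\int_0^uRM^2\Big)^{1/2}.
\]
The function $\bar R$ is continuous and nonincreasing with $\bar R\ge R\ge1$.
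The function $\eta$ is bounded and nondecreasing with $\eta(0+)=0$.
Since $M$ is nonincreasing, $u\bar R(u)M(u)^2\le\eta(u)^2$.
Combined with $uQ(u)\le M(u)$, this gives
\begin{equation}\label{eq:Q}
Q(u)\le\eta(u)\,u^{-3/2}\,\bar R(u)^{-1/2}.
\end{equation}
In particular $\E W^{1/2}=\int_0^1Q^{1/2}<\infty$.
With $S_n=\sum_{t=1}^n(\xi(X_t)-\E\xi(X))$, expanding \eqref{eq:stat} yields
\[
\sqrt n(\hat d_E-d_E)=\frac2{\sqrt n}\sum_{t=1}^n\big(g(X_t)-\E g(X)\big)+n^{-3/2}\|S_n\|^2.
\]
By \eqref{eq:g}, $Q_{|g(X)|}\le2M$ almost everywhere.
Hence \eqref{eq:C1} and the scalar case of the central limit theorem above show that the first term converges to $\mathcal N(0,\sigma^2)$.

It remains to prove $\E\|S_n\|=o(n^{3/4})$, for which we truncate at a quantile in the manner of \citet{Rio1995}.
The function $\bar R(v)/v$ is continuous, strictly decreasing and unbounded near zero.
For large $n$ there is thus a $v=v_n$ with $\bar R(v)=nv$, and $v_n\to0$.
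Write $S_n=S_n'+S_n''$, where $S_n'$ and $S_n''$ are the centered sums of $\xi(X_t)\one_{\{W_t\le Q(v)\}}$ and $\xi(X_t)\one_{\{W_t>Q(v)\}}$.
By \eqref{eq:Q} and monotonicity,
\[
\E\|S_n''\|\le2n\int_0^v\sqrt{2Q(u)}\,du
\le cn\,\eta(v)^{1/2}\bar R(v)^{-1/4}v^{1/4}=c\,\eta(v)^{1/2}n^{3/4}.
\]
Next, \eqref{eq:Q} gives $R(u)Q(u)\le\bar R(u)Q(u)\le\sqrt{nv}\,\eta(u)u^{-3/2}$ for $u\ge v$.
Summing \eqref{eq:cov} over the lags, we obtain
\begin{align*}
\E\|S_n'\|^2&\le cn\int_0^1R(u)Q(u\vee v)\,du
=cn\Big(v\bar R(v)Q(v)+\int_v^1R(u)Q(u)\,du\Big)\\
&\le cn^{3/2}\Big(\eta(v)+\int_1^{1/v}\eta(vr)\,r^{-3/2}\,dr\Big).
\end{align*}
The last bracket tends to zero by dominated convergence, as required.
The final assertion of the theorem follows from $M\le\E W$ and $\int_0^1R=\sum_k\alpha_k$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\paragraph{Construction.}
Since $1\le R<\infty$, the measure $du/(4R(u))$ on $(0,1)$ has mass at most $1/4$.
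Take its image under $u\mapsto(R(u),Q(u))$ and place the remaining mass at $(0,0)$.
Let $(L_s,V_s)$, $s\in\Z$, be i.i.d.\ with this law, so that for $f\ge0$
\begin{equation}\label{eq:LV}
\E[L_0f(L_0,V_0)]=\frac14\int_0^1f(R(u),Q(u))\,du.
\end{equation}
Independently, let $\omega_s$ be i.i.d.\ random signs, with mean $0$ in case (i) and mean $1/2$ in case (ii).
Say that $s$ covers $t$ if $s\le t<s+L_s$, and fix a unit vector $e\in\R^p$.
If exactly one $s$ covers $t$, set $Y_t=-Z_t=\omega_sV_se/2$.
Otherwise set $Y_t=Z_t=0$.
This series is stationary, and $W_t=|Y_t|+|Z_t|$.

The expected number of indices covering a given time is $\E L_0=1/4$.
So, conditionally on $(L_s,V_s)$, a time covered by $s$ is covered by no other index with probability at least $3/4$.
By \eqref{eq:LV},
\begin{equation}\label{eq:tail}
\tfrac3{16}\,\mathrm{Leb}\{Q>r\}\le\PP(W_0>r)\le\tfrac14\,\mathrm{Leb}\{Q>r\},\qquad r\ge0.
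\end{equation}
The tail requirement is therefore met.
The laws of $Y_0$ and $Z_0$ agree in case (i) and differ in case (ii).

For $k\ge1$, rebuild $(X_t)_{t\ge k}$ using only the indices $s\ge1$.
The result is independent of $(X_t)_{t\le0}$.
It equals the original unless some $s\le0$ covers $k$, an event of probability
\[
\E(L_0-k)_+\le\E[L_0\one_{\{L_0>k\}}]=\tfrac14\,\mathrm{Leb}\{R>k\}=\alpha_k/4.
\]
Hence the mixing requirement is met too.

\paragraph{Failure of tightness.}
Let $K_s$ be the number of times covered by $s$ alone, and $K_{s,n}$ the number of these in $\{1,\ldots,n\}$.
We have $\E[K_0\mid L_0,V_0]\ge3L_0/4$, so Jensen's inequality and \eqref{eq:LV} give
\begin{equation}\label{eq:K}
\E[K_0^2f(V_0)]\ge\frac9{64}\int_0^1R(u)f(Q(u))\,du,\qquad f\ge0.
\end{equation}
For signs $\omega,\omega'$ and $v,v'\ge0$, one has $|\omega v+\omega'v'|-|\omega v-\omega'v'|=2\omega\omega'(v\wedge v')$.
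Therefore
\begin{equation}\label{eq:chaos}
n^2\hat d_E=2\sum_{s,s'}K_{s,n}K_{s',n}(V_s\wedge V_{s'})\,\omega_s\omega_{s'},
\end{equation}
where only finitely many terms are nonzero.

Let $F_n=n\hat d_E$ in case (i) and $F_n=\sqrt n(\hat d_E-c_n)$ in case (ii).
Given $\mathcal G=\sigma(L_s,V_s:s\in\Z)$, this is a polynomial of degree at most two in the signs.
By hypercontractivity, all such polynomials $F$ satisfy $\E F^4\le c(\E F^2)^2$, with $c$ depending only on the law of one sign \citep[Chapter 10]{OD2014}.
The Paley--Zygmund inequality then gives a constant $c_0>0$ with
$\PP(F_n^2\ge\frac12\E[F_n^2\mid\mathcal G]\mid\mathcal G)\ge c_0$.
It thus suffices to show that $\E[F_n^2\mid\mathcal G]\to\infty$ almost surely.

Fix an integer $J$ and let $I_s=\one_{\{L_s\vee V_s\le J\}}$.
If $I_s=1$ and $1\le s\le n-J$, then $K_{s,n}=K_s$.
In case (i), \eqref{eq:chaos} and the ergodic theorem give
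\[
\E[F_n\mid\mathcal G]\ge\frac2n\sum_{s=1}^{n-J}K_s^2V_sI_s\to2\,\E[K_0^2V_0I_0]\quad\text{a.s.}
\]
By \eqref{eq:K} and the failure of \eqref{eq:C0}, the right side tends to infinity with $J$.

In case (ii), let $m_n(r)=n^{-1}\sum_{t=1}^n(W_t\wedge r)$ and $m(r)=\E[W_0\wedge r]$.
These functions are $1$-Lipschitz, so almost surely $m_n\to m$ uniformly on $[0,J]$.
The diagonal of \eqref{eq:chaos} is $\mathcal G$-measurable.
Expand the rest in the variables $\omega_s-1/2$ and their pairwise products, all of which are orthogonal.
The coefficient of $\omega_s-1/2$ is
\[
2K_{s,n}\sum_{s'\ne s}K_{s',n}(V_s\wedge V_{s'})=2K_{s,n}\big(n\,m_n(V_s)-K_{s,n}V_s\big).
\]
Since each sign has variance $3/4$, we get, whatever $c_n$ is,
\[
\E[F_n^2\mid\mathcal G]\ge\frac3n\sum_{s=1}^{n-J}K_s^2\Big(m_n(V_s)-\frac{K_sV_s}n\Big)^2I_s
\to3\,\E[K_0^2\,m(V_0)^2I_0]\quad\text{a.s.}
\]
Integrating \eqref{eq:tail} gives $m(Q(u))\ge\frac3{16}M(u)$.
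By \eqref{eq:K} and the failure of \eqref{eq:C1}, the right side again tends to infinity with $J$. \qed

\subsection{Proof of Theorem \ref{thm:heavy}}

Fix $\gamma\in(\kappa,1)$, taking $\gamma<2/3$ if $\kappa<2/3$ and $\gamma<1/2$ if $\kappa<1/2$.
For all large $n$,
\begin{equation}\label{eq:potter}
\nu_n(|x|>r)=n\bar F(a_nr)\le cr^{-\gamma},\qquad 0<r\le1.
\end{equation}
This is Potter's bound when $a_nr$ exceeds a fixed constant, and otherwise it follows from $n=O(a_n^\gamma)$.
Only such $n$ are considered below.
The small observations are controlled by the following lemma.

\begin{lemma}\label{lem:small}
Let $\theta>\gamma/2$ and $0<\eps\le1$.
If $f$ is measurable with values in $\R$ or $\HH$ and $\|f(x)\|\le(|x|\wedge\eps)^\theta$, then
$\E\|(N_n-\nu_n)f\|^2\le c\,\eps^{2\theta-\gamma}$, with $c$ independent of $f$.
\end{lemma}

\begin{proof}
Suppose first that $\|h(x)\|\le\one_{\{|x|>r\}}$.
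The quantity $|\E\ip{h(X_0)}{h(X_k)}-\|\E h(X_0)\|^2|$ is at most $c\alpha_k$ by \eqref{eq:cov}.
It is also at most $\PP(|X_0|>r,|X_k|>r)+\bar F(r)^2$.
So (A3) gives
\[
\E\Big\|\sum_{t=1}^n\big(h(X_t)-\E h(X_0)\big)\Big\|^2\le cn\bar F(r).
\]
Now decompose $f$, which vanishes at the origin, over the sets $A_0=\{|x|>\eps\}$ and $A_j=\{2^{-j}\eps<|x|\le2^{1-j}\eps\}$, $j\ge1$.
By the last display and \eqref{eq:potter}, the $L^2$ norm of $(N_n-\nu_n)(f\one_{A_j})$ is at most $c(2^{-j}\eps)^{\theta-\gamma/2}$.
Sum over $j$ using Minkowski's inequality.
\end{proof}

Write $\xi_\infty=\xi$.
Let $\zeta$ be any of $\xi_a$, $\xi^a$ or $\xi_b-\xi_a$ with $a\le b$.
Then $\zeta(x)$ is the value of $\xi$ at a pair whose two entries have norm at most $|x|$.
Hence \eqref{eq:kernel} yields
\begin{equation}\label{eq:trunc}
\|\xi_\eps(x)\|^2\le4(|x|\wedge\eps),\qquad
|\ip{\xi_\eps(x)}{\zeta(x')}|\le4(|x|\wedge|x'|\wedge\eps).
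\end{equation}

\paragraph{Reduction to the small observations.}
In case (ii) let $\tau=\infty$ if $\kappa>1/2$ and $\tau=1$ if $\kappa=1/2$.
For $0<\eps\le1$ put
\[
b_n=\nu_n\xi_\tau,\qquad b_{n,\eps}=\nu_n(\xi_\tau-\xi_\eps),\qquad b_\eps=\nu(\xi_\tau-\xi_\eps).
\]
In case (i) let all three be zero.
Define
\[
\Lambda_n=\|N_n\xi\|^2-\|b_n\|^2,\qquad
\Lambda_{n,\eps}=\|N_n\xi^\eps\|^2-\|b_{n,\eps}\|^2,\qquad
\Lambda^\eps=\|N\xi^\eps\|^2-\|b_\eps\|^2.
\]
Since $\psi$ is homogeneous of degree one, $\Lambda_n$ is the normalized statistic of the theorem.

The map $\xi^\eps$ vanishes on $\{|x|\le\eps\}$ and is continuous off $\{|y|=\eps\}\cup\{|z|=\eps\}$.
This set is $\nu$-null because $\nu$ is homogeneous.
Fatou's lemma gives $\E N\le\nu$, so the set almost surely contains no point of $N$.
Vague convergence of point measures entails convergence of their finitely many points outside a ball around the origin whose boundary carries no limit point.
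By (A2) and the continuous mapping theorem, $N_n\xi^\eps\gid N\xi^\eps$ in $\HH$, jointly for finitely many $\eps$.
Moreover, $b_{n,\eps}\to b_\eps$ by (A1).
Here the integrand is bounded if $\tau=1$.
If $\tau=\infty$, its norm is at most $2|x|^{1/2}$, and it is uniformly integrable by Karamata's theorem since $\kappa>1/2$.
Thus $(\Lambda_{n,\eps},\Lambda_{n,\eps'})\gid(\Lambda^\eps,\Lambda^{\eps'})$.

We shall prove that
\begin{equation}\label{eq:goal}
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\PP(|\Lambda_n-\Lambda_{n,\eps}|>r)=0\qquad\text{for every }r>0.
\end{equation}
Given this, the portmanteau theorem shows that $\Lambda^\eps$ is Cauchy in probability as $\eps\downarrow0$, and so has a limit $\Lambda$.
The converging together theorem \citep[Theorem 3.2]{Bill1999} then gives $\Lambda_n\gid\Lambda$.

\paragraph{Proof of Theorem \ref{thm:heavy}(i).}
If $Y$ and $Z$ have the same law, so do their truncations, and hence $\nu_n\xi_\eps=0$.
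Lemma \ref{lem:small} with $\theta=1/2$ gives $\E\|N_n\xi_\eps\|\le c\eps^{(1-\gamma)/2}$.
If instead $\kappa<1/2$, then \eqref{eq:potter} and \eqref{eq:trunc} give
\[
\E\|N_n\xi_\eps\|\le2\int(|x|\wedge\eps)^{1/2}\,\nu_n(dx)\le c\eps^{1/2-\gamma}.
\]
In both cases $\|N_n\xi\|\le\|N_n\xi^1\|+\|N_n\xi_1\|$ is tight.
Now \eqref{eq:goal} follows from
\[
|\Lambda_n-\Lambda_{n,\eps}|\le\|N_n\xi_\eps\|\big(2\|N_n\xi\|+\|N_n\xi_\eps\|\big).
\]
\qed

\paragraph{Proof of Theorem \ref{thm:heavy}(ii).}
Put $T=N_n\xi-b_n$, $U=(N_n-\nu_n)\xi_\eps$ and $e=\nu_n\xi_\eps$.
Then $b_n=b_{n,\eps}+e$ and $N_n\xi^\eps=T-U+b_{n,\eps}$, so
\begin{equation}\label{eq:four}
\Lambda_n-\Lambda_{n,\eps}=2\ip{T}{U}-\|U\|^2+2\ip{b_{n,\eps}}{U}+2\ip{e}{T}.
\end{equation}
By Lemma \ref{lem:small}, $\E\|U\|^2\le c\eps^{1-\gamma}$.
The element $T=N_n\xi^1-b_{n,1}+(N_n-\nu_n)\xi_1$ does not depend on $\eps$, and its norm is tight.
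This disposes of the first two terms of \eqref{eq:four}.

The norms of $b_{n,\eps}$ and $e$ need not stay bounded, so for the last two terms we use the second inequality in \eqref{eq:trunc}.
Define
\[
f_1(x)=\ip{b_{n,\eps}}{\xi_\eps(x)},\qquad f_2(x)=\ip{e}{\xi(x)},\qquad f_3(x)=\ip{e}{\xi(x)-\xi_\tau(x)}.
\]
By \eqref{eq:trunc} and \eqref{eq:potter}, each of these functions is bounded in absolute value by
\[
4\int(|x|\wedge\eps\wedge|x'|)\,\nu_n(dx')=4\int_0^{|x|\wedge\eps}n\bar F(a_nr)\,dr\le c(|x|\wedge\eps)^{1-\gamma}.
\]
Furthermore,
\[
\ip{b_{n,\eps}}{U}+\ip{e}{T}=(N_n-\nu_n)(f_1+f_2)+\nu_nf_3.
\]
Since $\gamma<2/3$, Lemma \ref{lem:small} applies with $\theta=1-\gamma$.
It bounds the second moment of the first term on the right by $c\eps^{2-3\gamma}$.
The function $f_3$ vanishes on $\{|x|\le1\}$, so $|\nu_nf_3|\le c\eps^{1-\gamma}$.
This proves \eqref{eq:goal}. \qed

\paragraph{Proof of Theorem \ref{thm:heavy}(iii).}
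Let $N'$ consist of the clusters with $P_i\le1$.
The event that no $P_i$ exceeds one has positive probability and is independent of $N'$, and on it $N=N'$.
Hence $\|N'\xi^\eps\|^2-\|b_\eps\|^2$ is Cauchy in probability, with a finite limit $\Lambda'$ that is a function of $N'$.

Now condition on the event that exactly one $P_i$ exceeds one, and denote that point and its cluster by $P$ and $(\Theta_j)$.
Then $P$, $(\Theta_j)$ and $N'$ are independent, and $\PP(P>r)=r^{-\kappa}$ for $r\ge1$.
Expand $\|N'\xi^\eps+\sum_j\xi^\eps(P\Theta_j)\|^2$, bound the cross term by \eqref{eq:kernel}, and let $\eps\downarrow0$.
Since $\sum_j|\Theta_j|^{1/2}<\infty$, we obtain
\[
\Lambda\ge\Lambda'+P\Big\|\sum_j\xi(\Theta_j)\Big\|^2-8B,\qquad
B=\sum_j\int(P|\Theta_j|\wedge|x|)\,N'(dx).
\]
As $\E N'\le\nu$ and $\nu(|x|>r)=r^{-\kappa}$, we have
$\E[B\mid P,\Theta]\le(1-\kappa)^{-1}P^{1-\kappa}\sum_j|\Theta_j|^{1-\kappa}$.
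Choose $J$ so large that $\PP(\Lambda'<-J)\le1/4$ and the event
\[
\Big\{\Big\|\sum_j\xi(\Theta_j)\Big\|^2\ge1/J,\ \ \sum_j|\Theta_j|^{1-\kappa}\le J\Big\}
\]
has positive probability.
On this event, Markov's inequality shows that $\Lambda\ge P/J-J-cJP^{1-\kappa}$ with probability at least $1/2$ given $(P,\Theta)$.
For large $r$ this lower bound exceeds $r$ whenever $P>2Jr$, which proves the claim. \qed

\subsection{Proof of Corollary \ref{cor:cluster}}

(i) Let $\hat m_j\in\HH$ be the average of $\xi(\cdot,0)$ over the blocks of component $j$, so that $D_{jk}=\|\hat m_j-\hat m_k\|^2$.
By the ergodic theorem for Bochner integrable variables, each $\hat m_j$ converges almost surely.
Two limits coincide exactly when the components are in the same class.
Started from squared Hilbert space distances, Ward's recursion assigns to clusters $A$ and $B$ the dissimilarity
\[
\frac{2|A||B|}{|A|+|B|}\,\Big\|\frac1{|A|}\sum_{j\in A}\hat m_j-\frac1{|B|}\sum_{j\in B}\hat m_j\Big\|^2.
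\]
This tends to zero if $A$ and $B$ are subsets of one class, and to a positive number if they are subsets of two different classes.
There are finitely many such pairs, so for large $n$ the first $d-K_0$ merges all occur within classes.

(ii) The three point processes of extremes converge jointly, and \eqref{eq:goal} holds for each pair.
Hence \eqref{eq:pareto} holds jointly: $n^{2-1/\kappa}(D_{12},D_{13},D_{23})\gid(\Lambda_{12},\Lambda_{13},\Lambda_{23})$, where the limits are built from independent $\Pi_1,\Pi_2,\Pi_3$.
This vector is exchangeable, so it suffices to exclude ties.
Condition on $\Pi_1$, $\Pi_3$ and all jump locations of $r\mapsto\Pi_2(r^{-\kappa})$ except the largest.
That location has a conditional density.
As a function of it, $\Lambda_{13}$ is constant, while $\Lambda_{12}$ is piecewise linear with finitely many slopes, each of the form $2((\ell-1)^2-\ell^2)\ne0$ with $\ell\in\Z$.
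Therefore $\PP(\Lambda_{12}=\Lambda_{13})=0$. \qed

\end{document}
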